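# A Reflection Effect in the Linear Model with Three Absorbing Barriers

Claude

*Autonomous unpublished manuscript*

In the linear learning model in which nonreward has no effect, two responses with the same mean reward keep their initial mean probabilities, however much riskier one is than the other. It is shown that a third response breaks this tie. If the third response yields a sure reward, the safer of the two is favored when that reward is below their mean, and the riskier when it is above. This holds on every trial after the second and in the limit, for all learning rates and all positive initial probabilities. The same law is proved for a random third reward under a moment condition, which for all-or-none rewards admits every less favorable third response. As the learning rates tend to zero the first bias vanishes linearly, while the second, measured among subjects who do not settle on the sure reward, stays bounded away from zero.

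## 1. INTRODUCTION

Consider an experiment in which a subject makes one of three responses $A_0,A_1,A_2$ on each trial. The state of the subject is the vector $p=(p_0,p_1,p_2)$ of response probabilities, and $e_j$ denotes the state with $p_j=1$. Response $A_j$ is followed by a reward whose strength $\Theta_j\in[0,1]$ is drawn afresh from a fixed distribution. A reward of strength $t$ moves the state to

$$g_j^t\,p=(1-t)p+te_j. \tag{1}$$

Nonreward has strength 0. This is the identity operator model of Bush and Mosteller (1955), with graded rewards as in Cross (1973). A reward is *sure* if $\Theta_j$ is constant, and *all-or-none* if $\Theta_j$ equals $\theta_j$ with probability $\pi_j$ and is 0 otherwise. We measure the favorability of $A_j$ by $\mu_j=E\Theta_j$, and assume throughout that $\mu_1,\mu_2>0$.

Norman (1968) studied two responses with all-or-none rewards. By his Theorem 1, the absorption probabilities equal the initial probabilities when $\theta_1\pi_1=\theta_2\pi_2$. A small frequent reward is then worth exactly as much as a large rare one. Does this indifference survive when a third response is available?

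Let $A_{i,n}$ be the event that $A_i$ is made on trial $n$. For an initial state $p$ with positive coordinates (an *interior* state) put

$$D_n(p)=\frac{P_p(A_{1,n})}{p_1}-\frac{P_p(A_{2,n})}{p_2},\qquad D_\infty(p)=\lim_{n\to\infty}D_n(p). \tag{2}$$

When $\mu_1=\mu_2=\mu$, the equation $D_n=0$ says that $A_1$ and $A_2$ occur in the same ratio as they would without $A_0$. This is the constant ratio rule (Luce, 1959). There is reason to expect it, since the mean change of state in one trial depends on the rewards only through their means (Börgers and Sarin, 1997). Indeed $D_1=D_2=0$, so one-trial criteria of the kind studied by Oyarzun and Sarin (2013) detect no attitude to risk.

We shall prove, however, that if $A_2$ is riskier than $A_1$ and the reward for $A_0$ is sure, then

$$\operatorname{sgn}D_n(p)=\operatorname{sgn}(\mu-\mu_0),\qquad 3\le n\le\infty. \tag{3}$$

The subject avoids risk among options whose mean is above the sure reward, and seeks it among options whose mean is below. Kahneman and Tversky (1979) called this pattern the reflection effect. Here it arises without a value function, and the third response supplies the reference point.

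Learned attitudes to risk have been found before. March (1996) obtained risk aversion for gains and transient risk seeking for losses in two-choice models, and Denrell (2007) analyzed how poor outcomes suppress further sampling of a risky option. In (1) no outcome lowers the probability of the response just made, and the two-choice process is exactly neutral.

Related questions arise in population genetics. Two types with different offspring distributions were treated by Gillespie (1974) and by González Casanova, Kurt, and Pérez (2023). For three types there are weak selection expansions (Braga, Wardil, and Martinez-Garcia, 2026), and a model with mutation in which noise favors the less variable of two nearly tied types (*Learning to generalize*, 2025). We know of no earlier result in which a third alternative determines the direction of the bias.

Section 2 collects preliminaries. In Sec. 3 we prove (3) under a moment condition, and give a version for unequal means when the third reward is sure. For all-or-none rewards the condition can fail only if the reward for $A_0$ is at once larger, rarer, and higher in mean than that for $A_1$. When the condition fails, (3) remains open beyond trial 3. Section 4 determines exactly when $D_n$ vanishes on all trials. Section 5 treats small learning rates.

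## 2. FUNDAMENTALS

Write $Q_j=1-\Theta_j$ and $m=p_1+p_2=1-p_0$. Let $X_n$ be the state on trial $n$, and abbreviate the random point $g_j^{\Theta_j}p$ to $g_jp$. We use the positive linear operators

$$U\psi(p)=\sum_{j=0}^2p_jE\psi(g_jp),\qquad R\psi(p)=\sum_{j=0}^2p_jE[Q_j\psi(g_jp)],\qquad S_i\psi(p)=E[\Theta_i\psi(g_ip)].$$

The first is the transition operator of $\{X_n\}$. From (1),

$$U(p_i\psi)=p_i(R+S_i)\psi, \tag{4}$$

and in particular

$$Up_i=p_i\Big(1+\mu_i-\sum_j\mu_jp_j\Big). \tag{5}$$

Thus $P_p(A_{i,k+1})=U^kp_i=p_ih_{i,k}(p)$, where $h_{i,k}$ is the polynomial $(R+S_i)^k1$, and

$$D_{k+1}=h_{1,k}-h_{2,k}.$$

LEMMA 1. *With probability 1, $X_n$ converges to one of $e_0,e_1,e_2$. The probability $\gamma_i(p)$ of the limit $e_i$ equals $\lim_k U^kp_i$. For $i=1,2$ it is positive whenever $p_i>0$.*

*Proof.* By (5), a coordinate with the largest $\mu_j$ is a bounded submartingale, and one with the smallest is a bounded supermartingale. Two coordinates determine the third, so $X_n$ converges and $E|X_{n+1}-X_n|\to0$. The conditional mean step length at $p$ is $\sum_j\mu_jp_j|e_j-p|$. This function therefore vanishes at the limit, which must be a vertex. Bounded convergence gives the second assertion.

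The probability that $A_i$ is made on every trial is

$$E\prod_{k\ge0}\big(1-(1-p_i)T_k\big),$$

where $T_k$ is the product of the first $k$ terms of a sequence of independent copies of $Q_i$. Each factor is at least $p_i$, and $E\sum T_k=1/\mu_i<\infty$. So this probability is positive. Q.E.D.

For a continuous function $u$ put

$$\langle u\rangle=Eu(\Theta_2)-Eu(\Theta_1),\qquad \kappa=E\Theta_2^2-E\Theta_1^2.$$

Following Rothschild and Stiglitz (1970), we call $A_2$ *riskier* than $A_1$ if the two reward distributions differ and $\langle u\rangle\ge0$ for all continuous convex $u$. For all-or-none rewards this means $\theta_1\pi_1=\theta_2\pi_2$ and $\theta_2>\theta_1$. If $A_2$ is riskier, then $\mu_1=\mu_2$ and

$$\langle u\rangle\ge c\kappa\quad\text{whenever } u(t)-ct^2\text{ is convex}. \tag{6}$$

Moreover $\kappa>0$. Otherwise (6), applied to $\pm u$ with $c$ large and negative, would give $\langle u\rangle=0$ for all polynomials $u$.

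The analogues of Norman's function $\Delta$ are

$$\Delta_j(n)=EQ_j^n-EQ_0^n,\qquad j=1,2.$$

Note that $\Delta_j(0)=0$ and $\Delta_j(1)=\mu_0-\mu_j$.

CONDITION M. *Either $\Delta_1(2)\le0$, or $\Delta_1(n)\ge0$ for all integers $n\ge2$.*

LEMMA 2. *Condition M holds if the reward for $A_0$ is sure. It also holds if the rewards for $A_0$ and $A_1$ are all-or-none and at least one of the inequalities $\theta_0\le\theta_1$, $\pi_0\ge\pi_1$, $\mu_0\le\mu_1$ is satisfied.*

*Proof.* If $Q_0$ is constant and $\Delta_1(2)>0$, then $EQ_1^n\ge(EQ_1^2)^{n/2}\ge Q_0^n$ for $n\ge2$.

For all-or-none rewards,

$$d_n=\Delta_1(n+1)-\Delta_1(n)=\mu_0(1-\theta_0)^n-\mu_1(1-\theta_1)^n.$$

If $\theta_0\le\theta_1$, then $d_n\ge0$ implies $d_{n+1}\ge0$. Hence $\Delta_1(2)=d_0+d_1>0$ implies $d_n\ge0$ for all $n\ge1$. Now let $\theta_0>\theta_1$. If $\pi_0\ge\pi_1$, then $\Theta_0$ is stochastically larger than $\Theta_1$, and every $\Delta_1(n)$ is nonnegative. If $\mu_0\le\mu_1$, then $d_0,d_1\le0$. Q.E.D.

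From now on we use $(p_1,p_2)$ as coordinates, so that $e_0$ is the origin. If $M$ is a monomial of degree $n\ge1$ in these coordinates, substituting $p_0=1-p_1-p_2$ gives

$$UM=(EQ_0^n)M+\big(\Delta_1(n)p_1+\Delta_2(n)p_2\big)M+\sum_{j=1}^2p_jE\big[M(Q_jp+\Theta_je_j)-M(Q_jp)\big]. \tag{7}$$

The last sum is a polynomial of degree at most $n$, with nonnegative coefficients and no constant term.

## 3. THE REFLECTION EFFECT

The two halves of (3) can be treated together. Fix $\varepsilon=\pm1$, and call a polynomial $u$ *admissible* if, on $[0,1]$, $u$ is nondecreasing and $\varepsilon u$ is convex.

ASSUMPTION O. *For $j=1,2$, $\varepsilon(\mu_0-\mu_j)\ge0$. For every admissible $u$, $\varepsilon\langle u\rangle\ge0$.*

If $A_2$ is riskier than $A_1$ and $\mu_0\neq\mu$, this holds with $\varepsilon=\operatorname{sgn}(\mu_0-\mu)$. Each alternative in Condition M requires its own comparison lemma.

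Let $v_k=U^km$ be the probability of $A_1$ or $A_2$ on trial $k+1$. For a state $p$ with $m>0$ define

$$w_k(p)=\frac{v_k(p)}m,\qquad p^t=(m+tp_0)\frac pm,\qquad u_k(t)=t\,w_k(p^t).$$

The point $p^t$ results from sharing a reward of strength $t$ between $A_1$ and $A_2$ in proportion to their probabilities. The function $u_k$, which depends on $p$, will act as a utility function.

LEMMA 3. *Suppose that Assumption O holds and that $\Delta_j(n)\ge0$ for $j=1,2$ and all $n\ge2$. Then the following are true for every $k\ge0$.*

a. *We have $v_k=L_k+\varepsilon N_k$, where $L_k$ is a linear form, $N_k$ contains only terms of degree at least 2, and both have nonnegative coefficients. The coefficients of $N_{k+1}-(|\Delta_1(1)|p_1+|\Delta_2(1)|p_2)L_k$ are also nonnegative.*

b. *With $\partial=\partial/\partial p_2-\partial/\partial p_1$, we have $\varepsilon\,\partial v_k\ge0$ at every state.*

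c. *At every state with $m>0$,*

$$\varepsilon(h_{2,k+1}-h_{1,k+1})\ \ge\ \varepsilon(S_2w_k-S_1w_k)\ \ge\ \varepsilon\langle u_k\rangle\ \ge\ 0. \tag{8}$$

*Proof.* (a) The polynomial $v_k$ is nonnegative on the state space and vanishes at the origin. Its linear part therefore has nonnegative coefficients. Start from $N_0=0$ and use induction. By (7), $UN_k$ has nonnegative coefficients, and the nonlinear part of $UL_k$ is

$$\varepsilon\big(|\Delta_1(1)|p_1+|\Delta_2(1)|p_2\big)L_k.$$

This proves (a).

Fix $p$ with $m>0$. By (a),

$$V(s)=v_k(sp/m)=c_1s+\varepsilon\sum_{n\ge2}c_ns^n,\qquad c_n\ge0.$$

The function $V$ is nondecreasing on $[0,1]$. This is clear for $\varepsilon=1$. For $\varepsilon=-1$ it follows because $V$ is concave and $V\le1=V(1)$. Hence $t\mapsto v_k(p^t)=V(m+tp_0)$ is admissible. So is

$$u_k(t)=\frac{t}{m+tp_0}V(m+tp_0)=c_1t+\varepsilon\sum_{n\ge2}c_n\,t(m+tp_0)^{n-1}, \tag{9}$$

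since the first expression shows monotonicity and the second shows that $\varepsilon u_k$ is convex.

(b) We have $\partial v_0=0$. Assume (b) for $k$, and let $m>0$. The points $g_1^tp$, $p^t$, $g_2^tp$ all have coordinate sum $m+tp_0$, and their second coordinates are in nondecreasing order. Therefore

$$\varepsilon v_k(g_1^tp)\le\varepsilon v_k(p^t)\le\varepsilon v_k(g_2^tp). \tag{10}$$

Differentiating $v_{k+1}=Uv_k$ gives

$$\partial v_{k+1}=R(\partial v_k)+Ev_k(g_2p)-Ev_k(g_1p).$$

By (10) and Assumption O, it follows that $\varepsilon\,\partial v_{k+1}\ge\varepsilon\langle t\mapsto v_k(p^t)\rangle\ge0$. Continuity extends this to $m=0$.

(c) Multiplying (10) by $t/(m+tp_0)$ and taking expectations gives the second inequality in (8). The third holds because $u_k$ is admissible.

For the first, suppose inductively that $\varepsilon(h_{2,k}-h_{1,k})\ge0$ everywhere, as is true for $k=0$. Since $w_k=(p_1h_{1,k}+p_2h_{2,k})/m$, we have $\varepsilon h_{1,k}\le\varepsilon w_k\le\varepsilon h_{2,k}$. The first inequality now follows from

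$$h_{2,k+1}-h_{1,k+1}=R(h_{2,k}-h_{1,k})+S_2h_{2,k}-S_1h_{1,k}.$$

Finally, (8) and continuity give the induction hypothesis for $k+1$. Q.E.D.

The positivity of coefficients used in (a) is, for $\varepsilon=1$, an algebraic form of the ancestral duality of population genetics (Krone and Neuhauser, 1997; González Casanova *et al.*, 2023). When $\Delta_1(2)<0$ it is not available, and we compare instead with the experiment from which $A_2$ has been removed. Let

$$f_k(m)=v_k(m,0),\qquad \varphi_k(m)=f_k(m)/m.$$

Both are polynomials. We regard them also as functions of $p$, through $m=p_1+p_2$. For $j=1,2$ put

$$a_j=E[Q_j\varphi_k(m+\Theta_jp_0)],\qquad b_j=E[\Theta_j\varphi_k(m+\Theta_jp_0)].$$

Then $ma_j+b_j=Ef_k(m+\Theta_jp_0)$, and

$$(R+S_i)\varphi_k=p_0E[Q_0\varphi_k(Q_0m)]+p_1a_1+p_2a_2+b_i.$$

For $i=1$ and $p_2=0$ the right side is $\varphi_{k+1}(m)$. Subtracting, we obtain at every state

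$$\begin{aligned}(R+S_1)\varphi_k-\varphi_{k+1}&=-p_2(a_1-a_2),\\ (R+S_2)\varphi_k-\varphi_{k+1}&=p_1(a_1-a_2)+\langle t\mapsto f_k(m+tp_0)\rangle.\end{aligned} \tag{11}$$

LEMMA 4. *Suppose that Assumption O holds, that $\Delta_1(2)\le0$, and that either $\varepsilon=-1$ or $\mu_1=\mu_2$. Then, for every $k\ge0$, $\varepsilon\varphi_k'\ge0$, $\varepsilon\varphi_k''\le0$, and*

$$\varepsilon h_{1,k}\le\varepsilon\varphi_k\le\varepsilon h_{2,k}. \tag{12}$$

*Furthermore,*

$$\varepsilon(h_{2,k+1}-h_{1,k+1})\ge\varepsilon m(a_1-a_2)\ge0. \tag{13}$$

*Proof.* We first find the signs of three derivatives of $f_k$ by the method of Karlin (1953) and Norman (1968, Theorem 6). Put $m^+=m+\Theta_1(1-m)$ and $m^-=Q_0m$, so that $m^-\le m\le m^+$ and

$$f_{k+1}(m)=mEf_k(m^+)+(1-m)Ef_k(m^-).$$

For $n\ge0$, differentiation yields

$$\begin{aligned}f_{k+1}^{(n+1)}(m)={}&mE\big[Q_1^{n+1}f_k^{(n+1)}(m^+)\big]+(1-m)E\big[Q_0^{n+1}f_k^{(n+1)}(m^-)\big]\\&+(n+1)E\Big[Q_1^n\int_m^{m^+}f_k^{(n+1)}+Q_0^n\int_{m^-}^mf_k^{(n+1)}\Big]\\&+(n+1)\Delta_1(n)f_k^{(n)}(m).\end{aligned}$$

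Thus a weak sign shared by $f_k^{(n+1)}$ and $\Delta_1(n)f_k^{(n)}$ is inherited by $f_{k+1}^{(n+1)}$. Starting from $f_0(m)=m$ and taking $n=0,1,2$ in turn, we get

$$f_k'\ge0,\qquad \varepsilon f_k''\ge0,\qquad \varepsilon f_k'''\le0.$$

Since $\varphi_k(m)=\int_0^1f_k'(sm)\,ds$, it follows that $\varphi_k\ge0$, $\varepsilon\varphi_k'\ge0$, and $\varepsilon\varphi_k''\le0$.

Now $a_1-a_2=\langle u\rangle$ for $u(t)=-(1-t)\varphi_k(m+tp_0)$. With derivatives of $\varphi_k$ evaluated at $m+tp_0$,

$$\varepsilon u''(t)=2p_0\,\varepsilon\varphi_k'-(1-t)p_0^2\,\varepsilon\varphi_k''\ \ge\ 2p_0\,\varepsilon\varphi_k'\ \ge\ 0. \tag{14}$$

If $\varepsilon=-1$, then $\varphi_k$ is nonincreasing, so $u$ is nondecreasing and hence admissible. If $\mu_1=\mu_2$, we can make $u$ admissible by adding a linear function, which does not change $\langle u\rangle$. In either case $\varepsilon(a_1-a_2)\ge0$.

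The function $t\mapsto f_k(m+tp_0)$ is also admissible, so (11) gives

$$\varepsilon(R+S_1)\varphi_k\le\varepsilon\varphi_{k+1}\le\varepsilon(R+S_2)\varphi_k.$$

The outer members differ by at least $\varepsilon m(a_1-a_2)$. As $R+S_i$ is positive and $h_{i,0}=\varphi_0=1$, induction gives (12) and (13). Q.E.D.

THEOREM 1. *Suppose that $A_2$ is riskier than $A_1$, with common mean $\mu$, and that Condition M holds. Then, for every interior state $p$ and all $3\le n\le\infty$,*

$$\operatorname{sgn}D_n(p)=\operatorname{sgn}(\mu-\mu_0).$$

*In particular, this is so whenever the reward for $A_0$ is sure, and whenever the rewards are all-or-none and $\mu_0\le\mu$.*

*Proof.* If $\mu_0=\mu$, then $h_{i,k}=1$ by (5). Otherwise let $\varepsilon=\operatorname{sgn}(\mu_0-\mu)$ and $\delta=|\mu_0-\mu|$. By (5),

$$Up_i=p_i(1-\varepsilon\delta p_0),\qquad i=1,2, \tag{15}$$

so $\varepsilon U^kp_i$ is nonincreasing in $k$. It suffices to bound $\varepsilon(h_{2,k+1}-h_{1,k+1})(p)$ below by a positive number independent of $k\ge1$.

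*Case* 1: $\Delta_1(n)\ge0$ for all $n\ge2$. Since $(1-t)^n$ is convex, $\Delta_2(n)\ge\Delta_1(n)$, and Lemma 3 applies.

The coefficients of $L_k$ are $h_{1,k}(e_0)$ and $h_{2,k}(e_0)$. They have a positive lower bound $\ell$ independent of $k$. Indeed, if $\varepsilon=-1$ they are at least 1. If $\varepsilon=1$, then $h_{i,0}=1$ and

$$h_{i,k+1}(e_0)\ge S_ih_{i,k}(e_0)=E\big[(U^kp_i)(\Theta_ie_i)\big]\ge E\gamma_i(\Theta_ie_i)>0$$

by Lemma 1.

For $k\ge1$, Lemma 3a now gives $c_2\ge\delta\ell$ in (9), so that $\varepsilon u_k''\ge2\delta\ell p_0$. By (6) and (8), $\delta\ell\kappa p_0$ is a lower bound of the required kind.

*Case* 2: $\Delta_1(2)\le0$. For $k\ge1$ we have $\varepsilon f_k\le\varepsilon f_1$ on $[0,1]$, with equality at 1. Hence $\varepsilon f_k'(1)\ge\varepsilon f_1'(1)=\varepsilon+\delta$. Since $\varepsilon\varphi_k'$ is nonincreasing,

$$\varepsilon\varphi_k'\ge\varepsilon\varphi_k'(1)=\varepsilon\big(f_k'(1)-1\big)\ge\delta.$$

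By (14) and (6), $\varepsilon(a_1-a_2)\ge\delta\kappa p_0$. Then (13) gives the lower bound $\delta\kappa mp_0$.

The last assertion follows from Lemma 2. Q.E.D.

Norman's Theorem 2 relates absorption to response alternations. Its analogue here turns both halves of Theorem 1 into a single inequality. Let $\chi_i(p)$ be the expected number of trials on which $A_0$ is made and is followed immediately by $A_i$.

COROLLARY. *Under the hypotheses of Theorem 1, if $\mu_0\ne\mu$ and $\mu_0<1$, then $\chi_1(p)/p_1>\chi_2(p)/p_2$.*

*Proof.* We have $P_p(A_{0,k+1}A_{i,k+2})=(1-\mu_0)U^k(p_0p_i)$. Applying $U^k$ to (15) and summing over $k$ gives

$$\chi_i(p)=\frac{1-\mu_0}{\mu-\mu_0}\big(\gamma_i(p)-p_i\big).$$

Now use Theorem 1 with $n=\infty$. Q.E.D.

The lemmas also cover unequal means, provided both lie on the same side of a sure reward.

THEOREM 2. *Let the reward for $A_0$ be sure, let $p$ be interior, and let $1\le n\le\infty$.*

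a. *If $\mu_1,\mu_2\ge\mu_0$ and $Eu(\Theta_1)\ge Eu(\Theta_2)$ for every nondecreasing concave $u$, then $D_n(p)\ge0$.*

b. *If $\mu_1,\mu_2\le\mu_0$ and $Eu(\Theta_2)\ge Eu(\Theta_1)$ for every nondecreasing convex $u$, then $D_n(p)\le0$.*

*Proof.* In (a), Assumption O holds with $\varepsilon=-1$. If $\Delta_1(2)\le0$, use Lemma 4. Otherwise $\Delta_1(r)\ge0$ for all $r\ge2$ by Lemma 2. Taking $u(t)=-(1-t)^r$ shows that $\Delta_2(r)\ge\Delta_1(r)$, so Lemma 3 applies.

In (b), Assumption O holds with $\varepsilon=1$. Jensen's inequality gives $EQ_j^r\ge(1-\mu_j)^r\ge Q_0^r$, so Lemma 3 applies again. Q.E.D.

Above the sure reward, then, the model follows the unanimous verdict of risk averse utility maximizers. Below it, the model follows that of risk seekers.

## 4. THE CONSTANT RATIO RULE

No ordering of the rewards and no moment condition are assumed in this section. If $\Theta_1$ and $\Theta_2$ have the same distribution, (11) shows that every $D_n$ vanishes. The next theorem identifies all other cases in which this happens.

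THEOREM 3. *Suppose that $\Theta_1$ and $\Theta_2$ have different distributions, and let $r$ be the least positive integer with $E\Theta_1^r\ne E\Theta_2^r$. At every interior state, $D_1=\cdots=D_r=0$ and*

$$D_{r+1}=\Delta_1(1)\cdots\Delta_1(r-1)\,p_0^{\,r-1}\big(E\Theta_1^r-E\Theta_2^r\big). \tag{16}$$

*Moreover, $D_n=0$ for all $n$ if and only if $\Delta_1(x)=0$ for some integer $x$ with $1\le x<r$.*

*Proof.* By (7) with $p_2=0$, the degree of $\varphi_k$ is at most $k$, and its coefficient of $m^k$ is $\Delta_1(1)\cdots\Delta_1(k)$.

If the degree of $\varphi_k$ is at most $r-2$, then $a_j$ and $b_j$ involve only moments of $\Theta_j$ of order less than $r$. Both right sides of (11) then vanish. By induction, $h_{1,k}=h_{2,k}=\varphi_k$ for $k\le r-1$. Consequently $D_{r+1}=(S_1-S_2)\varphi_{r-1}$, which is (16). This also proves the necessity of the last condition.

Conversely, if $\Delta_1(x)=0$ with $1\le x<r$, then (7) shows that no $f_k$ has degree greater than $x$. Every $\varphi_k$ then has degree at most $r-2$, and the induction continues indefinitely. Q.E.D.

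Integer roots of $\Delta$ are the source of the polynomial absorption probabilities in Norman's Theorem 6. Theorem 3 gives these cases a behavioral meaning: when $\Delta_1(x)=0$, the subject treats any reward that shares the first $x$ moments of $\Theta_1$ as equivalent to $\Theta_1$. With $r=2$, (16) also shows that (3) holds on trial 3 without Condition M.

## 5. SMALL LEARNING RATES

In this section $\Theta_j=\theta Z_j$, where $0<\theta\le\frac12$ and the $Z_j$ have fixed distributions on $[0,1]$. We assume that $EZ_1=EZ_2=\nu>0$ and $EZ_0=\nu_0\ne\nu$. Put $\lambda=|\nu_0-\nu|$ and $\varepsilon=\operatorname{sgn}(\nu_0-\nu)$. We begin with a crude version of Norman's Lemma 9.

LEMMA 5. *The function $\psi=e^{\varepsilon\lambda m/\theta}$ satisfies $U\psi\le\psi$.*

*Proof.* For $j=1,2$, response $A_j$ raises $m$ by $\theta Z_jp_0$. Response $A_0$ lowers it by $\theta Z_0m$. Since $e^s\le1+s+s^2$ for $|s|\le1$,

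$$U\psi/\psi\le1-\lambda^2mp_0+\lambda^2(mp_0^2+p_0m^2)=1.\qquad\text{Q.E.D.}$$

THEOREM 4. *Suppose that $\nu_0<\nu$. For every interior state $p$, $\gamma_0(p)\le e^{-\lambda m/\theta}$ and, as $\theta\to0$,*

$$\gamma_1(p)=\frac{p_1}m+\theta\,\frac{p_0p_1p_2}{m^3}\,\frac{EZ_2^2-EZ_1^2}{\nu-\nu_0}+O(\theta^2). \tag{17}$$

*Proof.* The first assertion follows from Lemma 5. Let $\eta$ be half the initial value of $m$, and let $\tau$ be the first trial on which $m<\eta$. By Lemma 5 and optional stopping,

$$P_p(\tau<\infty)\le e^{-\lambda\eta/\theta}.$$

Up to and including trial $\tau$ we have $m\ge\eta/2$. The estimates below are uniform over states with $m\ge\eta$.

Put $y=p_1/m$ and $B=p_0p_1p_2/m^3$. Response $A_0$ leaves $y$ unchanged, and direct computation gives

$$Uy-y=\frac{p_1p_2}m\,E\Big[\frac{\Theta_1}{m+\Theta_1p_0}-\frac{\Theta_2}{m+\Theta_2p_0}\Big]=\kappa B+O(\theta^3p_0).$$

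By (15), the mean displacement of $(p_1,p_2)$ is $\theta\lambda p_0(p_1,p_2)$. Since $B=y(1-y)(1/m-1)$, Taylor's formula gives

$$UB-B=-\theta\lambda B+O(\theta^2p_0).$$

The remainder contains the factor $p_0$ because $A_0$ has probability $p_0$, while for $j=1,2$ the function $B(g_j^tp)$ is $p_0$ times a smooth function of $(t,p)$.

As $\kappa=O(\theta^2)$, the function $\Phi=y+\kappa B/(\theta\lambda)$ satisfies $U\Phi-\Phi=O(\theta^3p_0)$. Also $Um-m=\theta\lambda mp_0$, so the expected sum of the values of $p_0$ on trials before $\tau$ is at most $1/(\theta\lambda\eta)$. Hence

$$E_p\Phi(X_{\min(n,\tau)})=\Phi(p)+O(\theta^2)$$

uniformly in $n$. On $\{\tau=\infty\}$, $\Phi(X_n)$ tends to the indicator of absorption at $e_1$. The complementary event has exponentially small probability, and $\Phi$ is bounded on $\{m\ge\eta/2\}$ uniformly in $\theta$. Thus $\gamma_1(p)=\Phi(p)+O(\theta^2)$, which is (17). Q.E.D.

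With $A_0$ removed and the ratio $p_1:p_2$ kept, the probability of absorption on $A_1$ is $p_1/m$. If $A_2$ is riskier and learning is slow, (17) shows that adding any less favorable response *increases* this probability. Such an increase is impossible in a random utility model (Block and Marschak, 1960). It resembles the attraction effect of Huber, Payne, and Puto (1982).

The bias in (17) is of order $\theta$. The opposite bias does not fade.

THEOREM 5. *Suppose that $A_2$ is riskier than $A_1$ and that $Z_0$ is a constant $\nu_0>\nu$. For every interior state $p$,*

$$\liminf_{\theta\to0}\frac{\gamma_2(p)}{\gamma_1(p)+\gamma_2(p)}>\frac{p_2}{p_1+p_2}.$$

*Proof.* As in Theorem 2b, Lemma 3 applies with $\varepsilon=1$. Put $v=\gamma_1+\gamma_2=\lim v_k$. On $\{m>0\}$, which the process never leaves, put $w=v/m$ and $\Psi=p_2w$. By (15) and Lemma 1, $0<w\le w_k\le1$. From $Uv=v$, (4), and the limit of (8),

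$$U\Psi-\Psi=\frac{p_1p_2}m(S_2w-S_1w)\ge\frac{p_1p_2}m\big\langle t\mapsto t\,w(p^t)\big\rangle\ge0. \tag{18}$$

Let $K$ be the set of states at which each of the three response probabilities is at least one quarter of its initial value. We claim that there is a $c>0$ such that, for all small $\theta$,

$$U\Psi-\Psi\ge c\,\theta v\quad\text{on }K. \tag{19}$$

To prove this, let $p$ temporarily denote an arbitrary point of $K$. Put $\Gamma(s)=v(0,s)$ and $W(s)=w(sp/m)$. By Lemma 3a, $\Gamma$ is nondecreasing and $v(p)\ge\Gamma(p_2)$. By Lemma 3b, $v(sp/m)\le\Gamma(s)$.

A process started at $(0,p_2/2)$ can be absorbed at $e_2$ only if its second coordinate reaches $3p_2/4$. By Lemma 5 this has probability at most $e^{-\lambda p_2/(4\theta)}$. If $\theta\le p_2/4$, the coordinate is at most $p_2$ when it first does so. Taking $s=p_2/2$, we conclude that

$$\frac{v(p)}{v(sp/m)}\ge\frac{\Gamma(p_2)}{\Gamma(p_2/2)}\ge e^{\lambda p_2/(4\theta)}.$$

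The function $W$ is a limit of polynomials with nonnegative coefficients. So $W$ is convex, and $\log W$ is convex in $\log s$. Writing $W'$ for the left derivative, we obtain

$$\frac{mW'(m)}{W(m)}\ge\frac{\log W(m)-\log W(p_2/2)}{\log(2m/p_2)}\ge\frac{\lambda p_2}{4\theta\log(2m/p_2)}-1.$$

For small $\theta$ the right side is at least a positive constant times $1/\theta$, uniformly on $K$.

Next, $W(m+tp_0)-W(m)-tp_0W'(m)$ is nonnegative, nondecreasing, and convex for $0\le t\le\theta$. Its product with $t$ is therefore convex. By (6), applied on $[0,\theta]$,

$$\big\langle t\mapsto t\,w(p^t)\big\rangle\ge\kappa p_0W'(m).$$

Since $\kappa$ is a positive constant times $\theta^2$, (19) follows from (18).

Return now to the initial state $p$. Because $(1-\theta)^{1/\theta}\ge\frac14$, we have $X_{k+1}\in K$ for all $k\le1/\theta$. Also $E_pv(X_{k+1})=v(p)$. Using (19) for these $k$ and (18) for the others, we find that

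$$U^n\Psi(p)\ge\Psi(p)+cv(p)$$

for all large $n$. But $\Psi\le p_2$, and $U^np_2\to\gamma_2$. Therefore $\gamma_2(p)/v(p)\ge p_2/m+c$. Q.E.D.

At fixed learning rates the bias toward the safer response can also be large. Let $A_0$ never be rewarded, let the other rewards be all-or-none, and let $p_1=p_2$. The first reward goes to $A_1$ with probability $\pi_1/(\pi_1+\pi_2)$. After $k\ge1$ rewards, all for $A_i$, the next goes to the other response with probability at most $m(1-\theta_i)^k/(\pi_i\theta_i)$, where $m$ has its initial value. Summing over $k$ shows that

$$\gamma_1(p)\to\frac{\pi_1}{\pi_1+\pi_2}\qquad\text{as }p_0\to1.$$

When $\theta_1\pi_1=\theta_2\pi_2$, this limit is $\theta_2/(\theta_1+\theta_2)$. It can be arbitrarily close to 1, although the two-choice value is $\frac12$.

Theorem 1 suggests a test of the model that needs no estimates of learning rates. A small frequent reward and a large rare one are first matched in a two-choice experiment. New groups then receive the same pair together with a third response that is rewarded surely. The model predicts a bias toward the frequent reward when the third reward is weak, and toward the rare reward when it is strong.
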